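\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ut}{u^\dagger}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assume}{Assumption}

\title[Nested Averaging and Filtering]{Nested Iterate Averaging Brings 3DVAR
Within a Constant Factor of the Kalman Filter for Linear Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

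\begin{document}

\begin{abstract}
For a static linear inverse problem, Jones \& Simpson \cite{JS} showed that the
running average of the 3DVAR iterates converges at any fixed gain. We ask whether
averaging can deliver the accuracy of the Kalman filter itself, and whether it can
do so for a partially observed dynamical system whose model error has variance of
order $1/T$ per step.

We prove that $O(\log T)$ copies of 3DVAR, each averaged along the flow and
restarted from a slower one, have an error covariance bounded by a constant times
the Kalman covariance, in the operator order. The constant does not depend on $T$,
on the dimension, which may be infinite, or on the degree of ill-posedness. No
covariance is propagated and no adjoint model is run. The result covers
non-expansive, time dependent models whose later observations do not dominate the
earlier ones, and normal models with separated eigenvalues and arbitrary sensors.
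Examples include waves, with or without geometric control. For conservative models
without model error, one averaged filter suffices. With model error, one filter
loses a power of $T$, however it is tuned and averaged.
\end{abstract}

\maketitle

\section{Introduction}

We study the estimation of the state of the linear system
\begin{subequations}
\label{e:model}
\begin{align}
\ut_k&=M_k\ut_{k-1}+w_k, & w_k&\sim N(0,T^{-1}\Sigma),\\
y_k&=A_k\ut_k+\eta_k, & \eta_k&\sim N(0,\gamma^2I),
\end{align}
\end{subequations}
from the data $y_1,y_2,\dots$. Here $M_k:X\to X$ and $A_k:X\to Y$ are bounded
operators between real separable Hilbert spaces, $\Sigma$ is positive, injective
and trace class, and $T\ge1$. The initial state $\ut_0\sim N(0,C_0)$ and all the
noises are independent. As usual, white noise is understood through its pairings
with elements of $Y$. The parameter $T$ is the number of steps in which model error
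accumulates to the size of $\Sigma$. We are interested in large $T$, where a good
estimate must combine many noisy observations.

When $M_k=I$, $A_k=A$ and there is no model error, \eqref{e:model} is a statistical
inverse problem with repeated measurements. Iglesias, Lin, Lu, \& Stuart
\cite{ILLS} solved it with the Kalman filter and with 3DVAR, which avoids the cost
of updating a covariance. Jones \& Simpson \cite{JS} then found that 3DVAR, which
does not converge at a fixed gain, does converge once its iterates are averaged.

This suggests a stronger possibility: that averaging can take the place of the
covariance altogether. The question matters most outside the static setting. There
the data cannot be summarized by their mean, and the covariance must be carried
through the model at every step. We show that, up to a constant factor, the answer
is yes for a broad class of systems.

\subsection{Filtering Algorithms}

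The Kalman filter computes the conditional law $N(m_k,C_k)$ of $\ut_k$. Starting
from $m_0=0$ and $C_0$, it sets $\widehat C_k=M_kC_{k-1}M_k^*+T^{-1}\Sigma$ and
\begin{gather*}
m_k=K_ky_k+(I-K_kA_k)M_km_{k-1},\qquad C_k=(I-K_kA_k)\widehat C_k,\\
K_k=\widehat C_kA_k^*(A_k\widehat C_kA_k^*+\gamma^2I)^{-1}.
\end{gather*}
By the error covariance of an estimator $v$ of $\ut_n$ we mean
$\E[(v-\ut_n)\otimes(v-\ut_n)]$. It is at least $C_n$ for every estimator based on
$y_1,\dots,y_n$.

3DVAR replaces $\widehat C_k$ by $\kappa\Sigma$, where $\kappa>0$ is a fixed
\emph{gain}. In the notation of \cite{ILLS,JS}, $\kappa=\gamma^2/\alpha$. Thus
\begin{equation}
\label{e:3dvar}
u_k=\calK_ky_k+(I-\calK_kA_k)M_ku_{k-1},\qquad
\calK_k=\kappa\Sigma A_k^*(\kappa A_k\Sigma A_k^*+\gamma^2I)^{-1}.
\end{equation}
Since the state moves, we transport the iterates to the present before averaging
them. Write $M_{l,k}=M_l\cdots M_{k+1}$ and $M_{k,k}=I$. For a run started from
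$u_a$ at time $a$, put
\begin{equation}
\label{e:avg}
\bar u_k=\frac1{k-a}\sum_{l=a+1}^kM_{k,l}u_l
=\frac{k-a-1}{k-a}M_k\bar u_{k-1}+\frac1{k-a}u_k.
\end{equation}

We now define \emph{nested averaging}. Fix an integer $R$ with $2\le R\le T$, and
let $J$ be the largest integer with $R^{J+1}\le T$. Level $j\in\{0,\dots,J\}$ has
block length and gain
\begin{equation}
\label{e:levels}
N_j=R^j,\qquad \kappa_j=N_j/T.
\end{equation}
It maintains an estimate $\hat u^j_k$, with $\hat u^j_0=0$. We set
$\hat u^{J+1}_k=0$ for all $k$. For $k\ge1$:
\begin{itemize}
\item If $N_j$ divides $k$, then $\hat u^j_k$ is the average \eqref{e:avg} of a
3DVAR run with gain $\kappa_j$, started at time $k-N_j$ from
$\hat u^{j+1}_{k-N_j}$.
\item Otherwise $\hat u^j_k=M_k\hat u^j_{k-1}$.
\end{itemize}
The output is $\hat u_k=\hat u^0_k$. This is an online algorithm with at most
$\log_RT$ levels. Each level stores three vectors. Per time step it uses three
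applications of $M_k$ and one 3DVAR analysis.

\subsection{Key Assumptions and Prior Results}

Throughout, the model is non-expansive in the geometry of $\Sigma$:
\begin{equation}
\label{e:nonexp}
M_k\Sigma M_k^*\le\Sigma .
\end{equation}
By Douglas's lemma \cite{Douglas}, this means that
$M_k\Sigma^{1/2}=\Sigma^{1/2}U_k$ for some $U_k$ with $\|U_k\|\le1$. We define
$U_{l,k}$ in the same way as $M_{l,k}$, and put
\[
B_k=\gamma^{-1}A_k\Sigma^{1/2}.
\]
We will need \emph{one} of the following two assumptions. The constants $b$ and $L$
are at least $1$.

\begin{assume}
\label{a1}
For some integer $1\le\tau\le T$ we have $\|B_k\|^2\le b/\tau$ for all $k$, and the
regularized observability Gramians
\begin{equation}
\label{e:gram}
\Lambda_k=\frac1\tau\sum_{l=k+1}^{k+\tau}U_{l,k}^*B_l^*B_lU_{l,k}+\frac1TI
\end{equation}
satisfy
\begin{equation}
\label{e:growth}
U_{l,k}^*\Lambda_lU_{l,k}\le L\Lambda_k,\qquad l\ge k\ge0.
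\end{equation}
\end{assume}

In words, no later window of $\tau$ observations sees a state much better than the
first window does. No lower bound on the unregularized Gramian is required. It may
be arbitrarily ill-conditioned, and it need not commute with $\Sigma$ or be
comparable to a function of it.

The second assumption allows each mode its own observation time, with no upper
bound on these times.

\begin{assume}
\label{a2}
The operators $U_k=U$ and $B_k=B$ do not depend on $k$. The complexification of $X$
is a finite or countable orthogonal sum of $U$-invariant subspaces
$X_0,X_1,\dots$, with projections $\Pi_j$. Complex conjugation permutes
$X_1,X_2,\dots$. For $j\ge1$, $U=\mu_jI$ on $X_j$. The numbers
\[
\delta_0=T^{-1},\qquad
\delta_j=\min\Bigl\{1,\inf_{l\ge1,\ l\ne j}|\mu_j-\mu_l|\Bigr\}\quad(j\ge1)
\]
are positive, and
\begin{equation}
\label{e:gaps}
\sum_{j\ge0}\frac{\|B\Pi_j\|^2}{\delta_j}\le b.
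\end{equation}
In this case we set $L=1$.
\end{assume}

The eigenspaces may have any dimension. The space $X_0$, which may be trivial,
collects modes that are too faint to resolve. The static operators $M_k=I$,
$A_k=A$ satisfy both assumptions, for every bounded $A$. The algorithm uses none of
$\tau$, $\Lambda_k$, $\mu_j$ and $\Pi_j$.

The closest earlier result is the following special case of
\cite[Theorem 1.6]{JS}. It concerns a fixed $\ut$, static operators, and no model
error.

\begin{thm}[Jones \& Simpson]
\label{t:JS}
Suppose $\|Ax\|\asymp\|\Sigma^{\nu/2}x\|$ with $\nu>0$, and
$u_0-\ut\in\Dom(\Sigma^{-s/2})$ with $0\le s\le\nu+2$. For $0\le t\le\nu$ and
$\alpha=\gamma^2/\kappa$,
\[
\E\|\Sigma^{t/2}(\bar u_n-\ut)\|^2\lesssim
\Bigl(\frac n\alpha\Bigr)^{-\frac{s+t}{1+\nu}}
+\frac{\gamma^2}{\alpha}\Tr(\Sigma)\Bigl(\frac n\alpha\Bigr)^{-\frac t{1+\nu}}.
\]
\end{thm}

Averaging was developed for stochastic approximation in \cite{PJ}. For constant
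gains and independent random regressors, it is analyzed in \cite{BM,DB}. In these
works the unknown does not move. For a drifting unknown, the comparison of scalar
gain methods with the Kalman filter is a classical subject \cite{LG}.

With dynamics, accuracy theorems for 3DVAR, such as \cite{LSS}, bound the error by
a multiple of the observational noise. This can be far larger than $C_n$.
Observers for exactly observable systems are studied in \cite{RTW}. Aalto
\cite{Aalto} shows that repeated forward and backward sweeps over a fixed record,
with vanishing gain, converge to the least squares estimate.

Time-uniform comparisons with the Kalman filter are known for ensemble filters.
They allow unstable models and become exact for large ensembles. However, the
ensemble in \cite{DNR} is larger than the state dimension, and the dimension-free
results of \cite{CSW} assume a perfect, hyperbolic model. Our setting has model
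error in every direction, and may have infinitely many neutral modes. We know of no
earlier constant factor guarantee in this setting that uses only logarithmically
many model runs.

\subsection{Main Results}

We begin with the obstruction. In the presence of model error, no averaging of a
single 3DVAR run is enough, even for static operators.

\begin{thm}
\label{t:single}
Let $T$ be an integer, $X=Y=\R^3$, $M_k=\Sigma=C_0=I$, $\gamma=1$, and
$A_k=\diag(1,T^{-1/6},T^{-1/3})$. Let $u_k$ be given by \eqref{e:3dvar} with
$u_0=0$. For every $\kappa>0$ and all real $c_1,\dots,c_T$, the error covariance
$P$ of $\sum_{k=1}^Tc_ku_k$ as an estimator of $\ut_T$ satisfies
\[
P\not\le\tfrac1{32}T^{1/12}C_T.
\]
\end{thm}

Our main theorem says that nesting removes this loss.

\begin{thm}
\label{t:main}
Suppose that Assumption \ref{a1} or Assumption \ref{a2} holds. There is a number
$R_0$, depending only on $L$ and $b$ and polynomially on them, such that the
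following holds whenever $R_0\le R\le T$. Let $n\ge T$, and let $V\ge1$ be such
that $\Cov(\ut_k)\le V\Sigma$ for $k\le n$. Then the error covariance $P_n$ of
$\hat u_n$ satisfies
\begin{equation}
\label{e:main}
C_n\le P_n\le VR^4\,C_n.
\end{equation}
\end{thm}

We note the following:
\begin{itemize}
\item With $R=\lceil R_0\rceil$, the factor in \eqref{e:main} depends only on $V$,
$L$ and $b$, and the cost is $O(\log T)$ model runs per step.
\item The bound is an operator inequality. Every linear functional, and the state
in every Hilbert norm, is estimated within the same factor of the optimal mean
squared error.
\item If $C_0\le\Sigma$, one may take $V=1+n/T$. If also
$M_k\Sigma M_k^*\le(1-T^{-1})\Sigma$, then $V=1$, and \eqref{e:main} is uniform in
$n\ge T$.
\end{itemize}

Section \ref{s:examples} verifies the assumptions for periodic problems, for
observable contraction semigroups, and for conservative systems with separated
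frequencies. Here is one instance. It needs no geometric condition on the sensors.

\begin{cor}
\label{c:waves}
Let $e^{t\calL}$ be the flow of $\partial_t^2v-\Delta v+v=0$ on the torus
$(\R/2\pi\mathbb Z)^d$, acting on $X=H^{r+1}\times H^r$. Let
$\Sigma=C_0=(1-\Delta)^{-s}$ with $2s>\max\{d,3\}$, and let $\calH:X\to Y$ be any
bounded operator. For a time step $h$ with $Th^{2s+1}\le1$, take
\[
M_k=\sqrt{1-T^{-1}}\,e^{h\calL},\qquad A_k=\sqrt h\,\calH.
\]
There is an $R$, depending only on $s$ and $\|\calH\|/\gamma$, such that
$C_n\le P_n\le R^4C_n$ whenever $n\ge T\ge R$.
\end{cor}

For $r+1>d/2$, this includes finitely many point sensors. The physical correlation
time, which is of order $Th$, can be as large as $h^{-2s}$.

When there is no model error, the nesting is unnecessary. The method of \cite{JS},
applied along the flow, is then already comparable to the Kalman filter at every
gain.

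\begin{thm}
\label{t:perfect}
Let $w_k=0$ and $C_0=\Sigma$, and let $C_n$ be the Kalman covariance of this model.
Suppose that every $U_k$ is unitary. Suppose that Assumption \ref{a2} holds, or
that Assumption \ref{a1} holds with \eqref{e:growth} also valid for $l<k$, where
$U_{l,k}=U_{k,l}^*$. For every $\kappa>0$, the error covariance $\bar P_n$ of the
average \eqref{e:avg}, started from $u_0=0$, satisfies
\[
C_n\le\bar P_n\le c(L,b,\kappa)\,C_n,\qquad 1\le n\le T.
\]
\end{thm}

Here $T$ enters only through the assumptions, and the algorithm does not use it.

Finally, a condition such as \eqref{e:growth} is needed by any method of this kind.
In finite dimensions, let $\mathcal V_0=\{0\}$. Let $\mathcal V_k$ be the smallest
real linear space of random vectors that contains $\Sigma A_k^*y_k$ and
$M_k\mathcal V_{k-1}$ and is invariant under $\Sigma A_k^*A_k$. It contains the
time $k$ outputs of 3DVAR and of nested averaging. More generally, it contains
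those of any number of such filters, started from zero and coupled through
deterministic scalar coefficients.

\begin{thm}
\label{t:necessary}
For every integer $d\ge2$ there is a system on $\R^d$ with $T=d^4$,
$M_k=\Sigma=C_0=I$ and $\|B_k\|^2\le2$, and a vector $\phi\neq0$, such that the
error covariance $P$ of every estimator in $\mathcal V_T$ satisfies
\[
\inner{P\phi}{\phi}\ge\tfrac1{21}T^{1/4}\inner{C_T\phi}{\phi}.
\]
\end{thm}

The proofs use the duality of estimation and control \cite{Kalman}. Our energy
inequality is of the kind behind the $H^\infty$ optimality of the LMS algorithm
\cite{HSK}. The comparison of damped and free trajectories goes back to Haraux
\cite{Haraux}, and the use of spectral gaps to Ingham \cite{Ingham}. Restarts on
geometric grids appear in adaptive online learning \cite{DGS}, and geometric gain
schedules in \cite{GKKN}. The new step is to compare the control generated by
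nested averaging with the optimal control, one time scale at a time, without
solving the Riccati equation.

\subsection{Outline}

Section \ref{s:prelim} rewrites the filters as controls. Section \ref{s:scalar}
treats the scalar problem and proves Theorem \ref{t:single}. Theorems \ref{t:main}
and \ref{t:perfect} are proved in Section \ref{s:infinite}. Section
\ref{s:examples} gives examples, including Corollary \ref{c:waves} and Theorem
\ref{t:necessary}. Section \ref{s:disc} discusses what remains open.

\section{Preliminary Results}
\label{s:prelim}

From now on, $\lesssim$ hides only absolute constants. The norm of a sequence is
its $\ell^2$ norm.

Given times $a<e$, a vector $\phi\in X$ and a \emph{control}
$\xi_{a+1},\dots,\xi_e\in Y$, define
\[
\phi_e=\phi,\qquad \phi_{k-1}=M_k^*(\phi_k-\gamma^{-1}A_k^*\xi_k).
\]
The vectors $x_k=\Sigma^{1/2}\phi_k$ then satisfy
\begin{equation}
\label{e:dual}
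z_k=x_k-B_k^*\xi_k,\qquad x_{k-1}=U_k^*z_k,
\end{equation}
where the first equation defines $z_k$. We call $(x_k,z_k)$ the \emph{dual
trajectory}.

\begin{lem}
\label{l:duality}
For any control on $(a,e]$,
\begin{multline}
\label{e:cost}
\E\Bigl|\inner{\phi}{\ut_e}-\gamma^{-1}\sum_{k=a+1}^e\inner{\xi_k}{y_k}\Bigr|^2\\
=\inner{\Cov(\ut_a)\phi_a}{\phi_a}
+\sum_{k=a+1}^e\Bigl(\|\xi_k\|^2+\frac{\|z_k\|^2}T\Bigr).
\end{multline}
For $a=0$, the minimum over all controls is attained and equals
$\inner{C_e\phi}{\phi}$. If $w_k=0$, the same holds without the terms
$\|z_k\|^2/T$.
\end{lem}

\begin{proof}
By \eqref{e:model},
\[
\inner{\phi_k}{\ut_k}-\gamma^{-1}\inner{\xi_k}{y_k}
=\inner{\phi_{k-1}}{\ut_{k-1}}+\inner{\phi_k-\gamma^{-1}A_k^*\xi_k}{w_k}
-\gamma^{-1}\inner{\xi_k}{\eta_k}.
\]
Summing over $k$ and using independence gives \eqref{e:cost}. The conditional mean
$\inner{\phi}{m_e}$ minimizes the mean squared error. By the Kalman recursion, it
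has the form $\gamma^{-1}\sum_{k=1}^e\inner{\xi_k}{y_k}$.
\end{proof}

Next we identify the control that belongs to an averaged run.

\begin{lem}
\label{l:run}
Consider a 3DVAR run with gain $\kappa$ on $(a,e]$. Put $N=e-a$ and
$x=\Sigma^{1/2}\phi$. Then
\begin{equation}
\label{e:rep}
\inner{\phi}{\bar u_e}=\inner{\phi_a}{u_a}
+\gamma^{-1}\sum_{k=a+1}^e\inner{\xi_k}{y_k},
\end{equation}
where the control is determined by $p_{e+1}=0$ and
\begin{equation}
\label{e:p}
\xi_k=\kappa B_kp_k,\qquad
p_k=U_{k+1}^*p_{k+1}-B_k^*\xi_k+N^{-1}U_{e,k}^*x.
\end{equation}
For every $x\in X$, equations \eqref{e:p} and \eqref{e:dual} with $x_e=x$ define a
seminorm
\begin{equation}
\label{e:theta}
\theta(x)=\bigl(\kappa\|x_a\|^2+\|\xi\|^2\bigr)^{1/2},
\end{equation}
and
\begin{equation}
\label{e:contract}
\theta(x)\le\sqrt\kappa\,\|x\|,\qquad \|z_k\|\le\|x\|\quad(a<k\le e).
\end{equation}
\end{lem}

\begin{proof}
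One step of \eqref{e:3dvar} gives
$\inner{\phi_k}{u_k}=\inner{\phi_{k-1}}{u_{k-1}}+\gamma^{-1}\inner{\xi_k}{y_k}$,
with
\[
\xi_k=\gamma\calK_k^*\phi_k=\kappa(I+\kappa B_kB_k^*)^{-1}B_kx_k.
\]
This is equivalent to the feedback law $\xi_k=\kappa B_kz_k$. A pure forecast step
corresponds to $\xi_k=0$. In both cases,
\[
\|x_k\|^2=\|z_k+B_k^*\xi_k\|^2\ge\|z_k\|^2+2\kappa^{-1}\|\xi_k\|^2,
\qquad \|x_{k-1}\|\le\|z_k\|.
\]
Hence, for $a<l\le e$, the vector $M_{e,l}u_l$ has a representation of the form
\eqref{e:rep}. Its control vanishes for $k>l$ and follows the feedback law for
$k\le l$. Its dual trajectory $(x_k^{(l)},z_k^{(l)})$ satisfies \eqref{e:contract}.
These controls and bounds make sense for every $x\in X$.

Now average over $l$. This gives \eqref{e:rep}, and \eqref{e:contract} follows by
convexity. The vectors $p_k=N^{-1}\sum_{l\ge k}z_k^{(l)}$ solve \eqref{e:p}. That
system has a unique solution, linear in $x$, because $I+\kappa B_k^*B_k$ is
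invertible.
\end{proof}

The operators $\Gamma_k=(I-U_kU_k^*)^{1/2}$ measure the dissipation of the model.

\begin{lem}
\label{l:energy}
If $p_{e+1}=0$ and $p_k=U_{k+1}^*p_{k+1}+g_k$ for $a<k\le e$, then for these $k$,
\[
\|p_k\|^2+\sum_{l=k+1}^e\|\Gamma_lp_l\|^2\le2\sum_{l=k}^e\inner{p_l}{g_l}.
\]
\end{lem}

\begin{proof}
Sum the inequalities
\[
\|p_l\|^2-2\inner{p_l}{g_l}\le\|p_l-g_l\|^2
=\|p_{l+1}\|^2-\|\Gamma_{l+1}p_{l+1}\|^2.\qedhere
\]
\end{proof}

\section{Analysis of the Scalar Problem}
\label{s:scalar}

The scalar problem explains both the failure of one filter and the choice
\eqref{e:levels}. Let $X=Y=\R$, $M_k=\Sigma=C_0=\gamma=1$, and $A_k=\sqrt\lambda$
with $T^{-1}\le\lambda\le1$. Take $T$ to be an integer, and let $a=0$, $e=T$ and
$\phi=1$. Then $x_T=1$, and the cost \eqref{e:cost} is
\begin{equation}
\label{e:scalar}
x_0^2+\frac1\lambda\sum_{k=1}^T(x_k-x_{k-1})^2+\frac1T\sum_{k=1}^Tx_{k-1}^2.
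\end{equation}
Put $\ell=\sqrt{T/\lambda}$. The trajectory
$x_k=\max\{0,1-(T-k)/\lceil\ell\rceil\}$ shows that
\begin{equation}
\label{e:scalarKalman}
C_T\le2\ell/T.
\end{equation}
This choice uses the last $\ell$ observations. 3DVAR has memory about
$1/(\kappa\lambda)$, which equals $\ell$ when $\kappa=\ell/T$. That is the relation
between block length and gain in \eqref{e:levels}. It depends on $\lambda$, so
different modes call for different gains.

\begin{proof}[Proof of Theorem \ref{t:single}]
Put $r=T^{1/6}$. The system consists of three scalar problems, with
$\ell_i=T^{1/2}r^{i-1}$ for $i=1,2,3$. Suppose that the conclusion fails. By
\eqref{e:scalarKalman}, the cost in coordinate $i$ is then at most $G\ell_i/T$,
where $G=\sqrt r/16$.

Fix a coordinate, and define $p_{T+1}=0$ and $(1+\kappa\lambda)p_k=p_{k+1}+c_k$.
Since $(1+\kappa\lambda)u_k-u_{k-1}=\kappa\sqrt\lambda\,y_k$, summation by parts
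shows that $\sum c_ku_k$ has the control $\xi_k=\kappa\sqrt\lambda\,p_k$. Thus
$x_k-x_{k-1}=\kappa\lambda p_k$, and $x_{k-1}-p_k=x_k-p_{k+1}-c_k$. Therefore
\begin{equation}
\label{e:common}
x_{k-1}-\frac{x_k-x_{k-1}}{\kappa\lambda}=1-\sum_{l=k}^Tc_l.
\end{equation}
The right side is the same in all three coordinates.

Let $f$ and $g$ be the norms of the sequences $(x_{k-1})$ and $(x_k-x_{k-1})$. By
\eqref{e:scalar},
\[
f^2\le G\ell,\qquad g^2\le G/\ell\le\tfrac14,\qquad x_0^2\le G\ell/T\le\tfrac14.
\]
Also $1-x_0^2=\sum(x_k^2-x_{k-1}^2)\le2fg+g^2$, so $fg\ge1/4$. Put
$v=g/(\kappa\lambda)=g\ell^2/(\kappa T)$. It follows that, in coordinate $i$,
\begin{equation}
\label{e:twosided}
f_i\ell_i^{-1/2}\ \text{ and }\ \kappa Tv_i\ell_i^{-3/2}
\quad\text{both lie in}\quad\Bigl[\frac1{4\sqrt G},\sqrt G\Bigr].
\end{equation}
For $i=2,3$, this gives $f_i\ge4f_1$ and $v_i\ge4v_1$. By \eqref{e:common} and the
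triangle inequality,
\[
|f_i-v_i|\le f_1+v_1\le\tfrac14(f_i+v_i).
\]
So $v_2/f_2$ and $v_3/f_3$ both lie in $[3/5,5/3]$. But \eqref{e:twosided} gives
$(v_3/f_3)/(v_2/f_2)\ge r/(16G^2)=16$, a contradiction.
\end{proof}

\section{Analysis of the Infinite Dimensional Problem}
\label{s:infinite}

In general the modes cannot be treated separately, because each analysis step
transfers error between them. The next proposition contains everything that the
proof of Theorem \ref{t:main} needs from the two assumptions. We prove it in
Sections \ref{s:general} and \ref{s:diag}.

\begin{prop}
\label{p:structure}
Under Assumption \ref{a1} or \ref{a2}, there are bounded self-adjoint operators
$\Lambda_k\ge T^{-1}I$ and a constant $1\le D\lesssim Lb^4$ such that
$\|B_k\|^2\le D$ and the following hold.
\begin{enumerate}
\item[(i)] $U_{l,k}^*\Lambda_lU_{l,k}\le D\Lambda_k$ for $l\ge k$.
\item[(ii)] For $k\ge0$ and $N\ge1$,
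\[
\sum_{l=k+1}^{k+N}U_{l,k}^*B_l^*B_lU_{l,k}\le D(N\Lambda_k+I).
\]
\item[(iii)] Suppose $e-a\le T$, $p_{e+1}=0$, and
\[
p_k=U_{k+1}^*p_{k+1}-B_k^*\xi_k+\Lambda_k^{1/2}\zeta_k\qquad(a<k\le e)
\]
for some $\xi_k\in Y$ and $\zeta_k\in X$. Then
\[
\|\Lambda^{1/2}p\|^2\le D\bigl(\|Bp\|^2+\|\xi\|^2+\|\zeta\|^2\bigr),
\]
where $\Lambda^{1/2}p$ and $Bp$ denote the sequences $(\Lambda_k^{1/2}p_k)$ and
$(B_kp_k)$ on $(a,e]$.
\end{enumerate}
\end{prop}

In both proofs of (iii) we write
\[
g_k=-B_k^*\xi_k+\Lambda_k^{1/2}\zeta_k,\qquad \chi=\|\Lambda^{1/2}p\|,\qquad
\nu^2=\|Bp\|^2+\|\xi\|^2+\|\zeta\|^2.
\]
Lemma \ref{l:energy} and the Cauchy--Schwarz inequality give
\begin{equation}
\label{e:apriori}
\|p_k\|^2+\sum_{l=k+1}^e\|\Gamma_lp_l\|^2\le\nu^2+2\chi\nu\qquad(a<k\le e).
\end{equation}
Since $e-a\le T$, it follows that
\begin{equation}
\label{e:slack}
T^{-1}\|p\|^2\le\nu^2+2\chi\nu.
\end{equation}

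\subsection{General Case}
\label{s:general}

\begin{proof}[Proof of Proposition \ref{p:structure} under Assumption \ref{a1}]
Take $\Lambda_k$ from \eqref{e:gram}, and note that $\tau\Lambda_k\le2bI$. The bound
on $B_k$ and part (i) are assumed. For (ii), cover $(k,k+N]$ by
$\lceil N/\tau\rceil$ consecutive windows and apply \eqref{e:growth} to each. The
sum is at most $(N+\tau)L\Lambda_k\le L(N\Lambda_k+2bI)$.

For (iii), extend $p$ and $g$ by zero beyond $e$. We have
\[
U_{k+1}p_k=p_{k+1}-\Gamma_{k+1}^2p_{k+1}+U_{k+1}g_k.
\]
By induction, for $l>k>a$,
\[
U_{l,k}p_k=p_l-\sum_{i=k+1}^lU_{l,i}\Gamma_i^2p_i+\sum_{i=k}^{l-1}U_{l,i}g_i.
\]
The first sum has squared norm at most $\sum_{i=k+1}^l\|\Gamma_ip_i\|^2$, because
\[
\sum_{i=k+1}^lU_{l,i}\Gamma_i^2U_{l,i}^*=I-U_{l,k}U_{l,k}^*\le I.
\]
Thus, for $k<l\le k+\tau$,
\[
\|B_lU_{l,k}p_k\|^2\le3\|B_lp_l\|^2
+\frac{3b}\tau\sum_{i=k+1}^{k+\tau}\|\Gamma_ip_i\|^2
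+3b\sum_{i=k}^{k+\tau-1}\|g_i\|^2.
\]
Average over $l$ and sum over $k\in(a,e]$. Using \eqref{e:apriori} and
\eqref{e:slack}, we get
\[
\chi^2\le3\nu^2+(3b+1)(\nu^2+2\chi\nu)+3b\tau\|g\|^2.
\]
Finally, $\tau\|g\|^2\le2b\|\xi\|^2+4b\|\zeta\|^2\le4b\nu^2$. Hence
$\chi^2\lesssim b^2\nu^2+b\chi\nu$, and $\chi\lesssim b\nu$.
\end{proof}

\subsection{Diagonalizable Dynamics}
\label{s:diag}

\begin{proof}[Proof of Proposition \ref{p:structure} under Assumption \ref{a2}]
Put $\beta_j=\|B\Pi_j\|^2$ and
\[
W=\sum_{j\ge1}\Pi_jB^*B\Pi_j,\qquad \Lambda_k=\Lambda=W+T^{-1}I.
\]
The operator $\Lambda$ is real, and it commutes with $U$ and with every $\Pi_j$.
This gives (i). Also $\|B\|^2\le\sum_j\beta_j\le b$.

For distinct $j,l\ge1$, we have $|\mu_j|,|\mu_l|\le1$, and therefore
\[
|1-\mu_j\bar\mu_l|\ge|\mu_j-\mu_l|\ge\sqrt{\delta_j\delta_l}.
\]
Expanding the square and summing the geometric series, we find that for $u\in X$,
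\begin{align*}
\sum_{k=1}^N\Bigl\|\sum_{j\ge1}\mu_j^kB\Pi_ju\Bigr\|^2
&\le N\inner{Wu}u
+2\Bigl(\sum_{j\ge1}\frac{\|B\Pi_ju\|}{\sqrt{\delta_j}}\Bigr)^2\\
&\le N\inner{Wu}u+2b\|u\|^2.
\end{align*}
Moreover $\sum_{k=1}^N\|BU^k\Pi_0u\|^2\le NbT^{-1}\|u\|^2$. This proves (ii).

For (iii), continue $p$ to all integers $k\le a$ by taking $\zeta_k=0$ and
$\xi_k=Bp_k$. For such $k$ we have $(I+B^*B)p_k=U^*p_{k+1}$, so
$\|p_k\|^2+2\|Bp_k\|^2\le\|p_{k+1}\|^2$. The extended sequence is therefore
bounded, and by \eqref{e:apriori},
\begin{equation}
\label{e:extended}
\sum_{k\le e}\bigl(\|Bp_k\|^2+\|\xi_k\|^2+\|\zeta_k\|^2\bigr)
\le\nu^2+\|p_{a+1}\|^2\le2\nu^2+2\chi\nu.
\end{equation}
For complex $q$ with $|q|=1-1/(2T)$, let $\tilde p=\sum_{k\ge0}q^kp_{e-k}$, and
define $\tilde\xi$ and $\tilde\zeta$ likewise. Then
\[
(I-qU^*)\tilde p=-B^*\tilde\xi+\Lambda^{1/2}\tilde\zeta.
\]
Let $\rho_j$ be the norm of $(I-qU^*)^{-1}$ on $X_j$. We always have
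$\rho_j\le2T$. The open discs with centers $\bar\mu_j$ and radii $\delta_j/2$,
$j\ge1$, are disjoint, so $1/q$ lies in at most one of them. As $|q|\ge1/2$, we get
$\rho_j\le4/\delta_j$ for all $j\ge0$, with at most one exception. Let $\sum'$ omit
the exceptional index. Since
$\|\Lambda^{1/2}\Pi_j\|\le\beta_j^{1/2}+T^{-1/2}$,
\begin{align*}
{\sum_j}'\|B\Pi_j\tilde p\|
&\le{\sum_j}'\rho_j\Bigl(\beta_j\bigl(\|\tilde\xi\|+\|\tilde\zeta\|\bigr)
+(\beta_j/T)^{1/2}\|\Pi_j\tilde\zeta\|\Bigr)\\
&\le7b\bigl(\|\tilde\xi\|+\|\tilde\zeta\|\bigr).
\end{align*}
Here we used $\sum'\rho_j\beta_j\le4b$ and $\sum'\rho_j^2\beta_j/T\le8b$. The
exceptional term is at most $\|B\tilde p\|$ plus the sum of the others.
Consequently,
\[
\|W^{1/2}\tilde p\|\le\sum_{j\ge1}\|B\Pi_j\tilde p\|
\le\|B\tilde p\|+14b\bigl(\|\tilde\xi\|+\|\tilde\zeta\|\bigr).
\]
Square this inequality, integrate over the circle, and apply Parseval's identity.
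We have $|q|^{2k}\ge1/4$ for $0\le k\le T$. With \eqref{e:extended} and
\eqref{e:slack}, we obtain $\chi^2\lesssim b^2(\nu^2+\chi\nu)$. Hence
$\chi\lesssim b^2\nu$.
\end{proof}

\subsection{A Single Averaged Run}

The next estimate compares an averaged run with a Bayesian update that has prior
precision $\kappa^{-1}I$ and data precision $N\Lambda_e$.

\begin{prop}
\label{p:block}
Under Assumption \ref{a1} or \ref{a2}, a run with gain $\kappa$ on $(a,e]$, with
$N=e-a\le T$, satisfies
\[
\theta(x)\le(2+\kappa)D\,\bigl\|(\kappa^{-1}I+N\Lambda_e)^{-1/2}x\bigr\|,
\qquad x\in X.
\]
\end{prop}

\begin{proof}
Equation \eqref{e:p} has the form required in Proposition \ref{p:structure}(iii),
with $\zeta_k=N^{-1}\Lambda_k^{-1/2}U_{e,k}^*x$. By part (i),
$\|\Lambda_k^{-1/2}U_{e,k}^*\Lambda_e^{1/2}\|^2\le D$. Therefore
\[
\|\zeta\|^2\le DN^{-1}\|\Lambda_e^{-1/2}x\|^2.
\]
The factor $N^{-1}$ here is what averaging provides.

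Unrolling \eqref{e:p} and \eqref{e:dual} shows that $p_{a+1}=z_{a+1}$, so
$\|x_a\|\le\|p_{a+1}\|$. Lemma \ref{l:energy}, part (iii), and $\xi=\kappa Bp$ now
give
\begin{align*}
\|x_a\|^2+2\kappa\|Bp\|^2
&\le2\|\Lambda^{1/2}p\|\,\|\zeta\|\\
&\le2\sqrt D\bigl(\sqrt{1+\kappa^2}\,\|Bp\|+\|\zeta\|\bigr)\|\zeta\|\\
&\le\kappa\|Bp\|^2+\kappa^{-1}D(1+\kappa)^2\|\zeta\|^2.
\end{align*}
Subtracting $\kappa\|Bp\|^2$ and multiplying by $\kappa$, we get
\begin{equation}
\label{e:smooth}
\theta(x)\le(1+\kappa)DN^{-1/2}\|\Lambda_e^{-1/2}x\|.
\end{equation}
Now let $u=(\kappa^{-1}I+N\Lambda_e)^{-1}x$, so that
$x=\kappa^{-1}u+N\Lambda_eu$. Apply \eqref{e:contract} to the first summand and
\eqref{e:smooth} to the second:
\[
\theta(x)\le\kappa^{-1/2}\|u\|+(1+\kappa)DN^{1/2}\|\Lambda_e^{1/2}u\|.
\]
Both $\kappa^{-1}\|u\|^2$ and $N\|\Lambda_e^{1/2}u\|^2$ are at most $\inner xu$, and
the claim follows.
\end{proof}

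\begin{proof}[Proof of Theorem \ref{t:perfect}]
Let $x=\Sigma^{1/2}\phi$. By Lemmas \ref{l:duality} and \ref{l:run} and Proposition
\ref{p:block},
\[
\inner{\bar P_n\phi}\phi=\|x_0\|^2+\|\xi\|^2
\le\max\{\kappa,\kappa^{-1}\}(2+\kappa)^2D^2\inner{(I+n\Lambda_n)^{-1}x}x.
\]
Put $G=\sum_{k=1}^nU_{k,0}^*B_k^*B_kU_{k,0}$. The minimization in Lemma
\ref{l:duality} is a regularized least squares problem, whose value is
\[
\inner{C_n\phi}\phi=\inner{(I+G)^{-1}U_{n,0}^*x}{U_{n,0}^*x}.
\]
We have $U_{n,0}\Lambda_0U_{n,0}^*\le L\Lambda_n$. Under Assumption \ref{a1} this is
the additional hypothesis, and under Assumption \ref{a2} it holds because $\Lambda$
commutes with $U$. Proposition \ref{p:structure}(ii) then gives
\[
U_{n,0}(I+G)U_{n,0}^*\le2DL(I+n\Lambda_n).
\]
Since $U_{n,0}$ is unitary, inverting this inequality shows that
$\inner{(I+n\Lambda_n)^{-1}x}x\le2DL\inner{C_n\phi}\phi$.
\end{proof}

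\subsection{Nested Averaging}

Proposition \ref{p:block} loses a constant factor at each level. If these losses
compounded, they would amount to a power of $T$. They do not, because a control
that acts on a short interval has little effect on a much longer run.

\begin{proof}[Proof of Theorem \ref{t:main}]
We take $R_0=800D^4$. The lower bound in \eqref{e:main} holds for every estimator.
For the upper bound, fix $\phi\in X$ and put $\calJ=\inner{C_n\phi}\phi$. Let
$\xi^\star$ be the optimal control on $(0,n]$, with dual trajectory
$(x_k^\star,z_k^\star)$. By Lemma \ref{l:duality},
\begin{equation}
\label{e:optimal}
\|\xi^\star\|^2+T^{-1}\|z^\star\|^2\le\calJ.
\end{equation}

\emph{Step 1: The control of nested averaging.}
Set $a_{-1}=n$. For $j=0,\dots,J$, let $e_j$ be the largest multiple of $N_j$ not
exceeding $a_{j-1}$, and put
\[
a_j=e_j-N_j,\qquad \calI_j=(a_j,a_{j-1}].
\]
Then $|\calI_j|\le2N_j$ and $n-a_j\le4N_j$. In particular
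$a_J\ge T-4T/R\ge0$.

By construction, $\hat u_n$ is obtained from the value $0$ at time $a_J$ as
follows. For $j=J,\dots,0$ in turn, perform an averaged run with gain $\kappa_j$ on
$(a_j,e_j]$, and forecast the result over $(e_j,a_{j-1}]$. Repeated use of
\eqref{e:rep} gives
\[
\inner\phi{\hat u_n}=\gamma^{-1}\sum_{k=a_J+1}^n\inner{\xi_k}{y_k}.
\]
The control $\xi$ vanishes on the forecast intervals. On $(a_j,e_j]$ it is given by
\eqref{e:p} with $x=x_{e_j}$, where $(x_k,z_k)$ is its own dual trajectory. Define
\[
\theta_j^2=\kappa_j\|x_{a_j}\|^2+\sum_{k\in\calI_j}\|\xi_k\|^2,
\qquad
\sigma_j^2=\sum_{k\in\calI_j}\|\xi_k^\star\|^2.
\]
Thus $\theta_j$ is the seminorm \eqref{e:theta} of $x_{e_j}$ for the run at level
$j$. Also $\|\sigma\|^2\le\calJ$. We will bound
$\Theta=(\sum_{j=0}^J\theta_j^2)^{1/2}$ in terms of $\calJ$.

At level $0$ we have $e_0=n$ and $x_n=z_n^\star+B_n^*\xi_n^\star$. By
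\eqref{e:contract} and \eqref{e:optimal},
\begin{equation}
\label{e:level0}
\theta_0^2\le T^{-1}\|x_n\|^2\le2D\calJ.
\end{equation}

\emph{Step 2: Comparison with the optimal trajectory.}
For $j\ge1$, choose $i_j\in(a_{j-1},e_{j-1}]$ to minimize $\|z^\star_{i_j}\|$. These
intervals are disjoint and have lengths $N_{j-1}$. Hence
\begin{equation}
\label{e:goodtimes}
\sum_{j=1}^J\kappa_j\|z_{i_j}^\star\|^2\le\frac RT\|z^\star\|^2\le R\calJ.
\end{equation}
The two dual trajectories start from the same vector $x_n$. Unrolling
\eqref{e:dual} for each and subtracting gives
\begin{equation}
\label{e:compare}
x_{e_j}=U_{i_j,e_j}^*z_{i_j}^\star
+\sum_{k=i_j}^nU_{k,e_j}^*B_k^*\xi_k^\star
-\sum_{k=a_{j-1}+1}^nU_{k,e_j}^*B_k^*\xi_k.
\end{equation}
Since $\kappa_j\le1$, Proposition \ref{p:block} gives
$\theta_j\le3D\sup_u\inner{x_{e_j}}u$. The supremum is over all $u$ with
\[
\kappa_j^{-1}\|u\|^2+N_j\inner{\Lambda_{e_j}u}u\le1.
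\]
Fix such a $u$. For $l<j$, put $o_l^2=\sum_{k\in\calI_l}\|B_kU_{k,e_j}u\|^2$. Both
sums in \eqref{e:compare} range over subsets of
$\calI_0\cup\dots\cup\calI_{j-1}$, so
\begin{equation}
\label{e:pair}
\inner{x_{e_j}}u\le\sqrt{\kappa_j}\,\|z_{i_j}^\star\|
+\sum_{l<j}(\sigma_l+\theta_l)\,o_l.
\end{equation}
Apply Proposition \ref{p:structure}(ii) on $(a_l,n]$ to the vector
$U_{a_l,e_j}u$, and then apply part (i). Since $n-a_l\le4N_l$, this gives
\[
o_0^2+\dots+o_l^2\le D^2\bigl(4R^{l-j}+\kappa_j\bigr),\qquad l<j.
\]
The indices $l<j$ with $R^{l-j}\le\kappa_j$ form an initial segment, possibly
empty. On this segment $\sum o_l^2\le5D^2\kappa_j$. Every other $l<j$ has
$o_l^2\le5D^2R^{l-j}$. Using Cauchy--Schwarz on the initial segment in
\eqref{e:pair}, we conclude that
\begin{multline}
\label{e:recursion}
\theta_j\le3D\sqrt{\kappa_j}\,\|z_{i_j}^\star\|\\
+3\sqrt5\,D^2\Bigl(\sqrt{\kappa_j}\,\bigl(\sqrt{\calJ}+\Theta\bigr)
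+\sum_{l<j}R^{-(j-l)/2}(\sigma_l+\theta_l)\Bigr).
\end{multline}

\emph{Step 3: Summation over the levels.}
Since $\kappa_j\le R^{j-J-1}$,
\[
\Bigl(\sum_{j=0}^J\kappa_j\Bigr)^{1/2}\le\frac1{\sqrt{R-1}}\le\frac1{\sqrt R-1}
=\sum_{i\ge1}R^{-i/2}.
\]
Take the $\ell^2$ norm of \eqref{e:recursion} over $j=1,\dots,J$. Young's
convolution inequality, \eqref{e:level0} and \eqref{e:goodtimes} yield
\[
\Theta\le\sqrt{2D\calJ}+3D\sqrt{R\calJ}
+\frac{6\sqrt5\,D^2}{\sqrt R-1}\bigl(\sqrt{\calJ}+\Theta\bigr).
\]
For $R\ge800D^4$, the last fraction is at most $1/2$. As $\Theta$ is finite, we
obtain
\begin{equation}
\label{e:Theta}
\Theta^2\le49D^2R\,\calJ.
\end{equation}

\emph{Step 4: The error.}
Apply \eqref{e:cost} with $a=a_J$ and $e=n$. Since $\kappa_J>R^{-2}$, its first
term is at most $V\|x_{a_J}\|^2\le VR^2\Theta^2$. The controls contribute at most
$\Theta^2$. For $k\in\calI_j$ we have $\|z_k\|\le\|x_{a_{j-1}}\|$, by
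\eqref{e:contract} and the contractivity of the forecast steps. With
\eqref{e:level0}, this gives
\[
\frac1T\sum_{k=a_J+1}^n\|z_k\|^2\le\sum_{j=0}^J2\kappa_j\|x_{a_{j-1}}\|^2
\le4D\calJ+2R\,\Theta^2.
\]
Adding the three bounds and using \eqref{e:Theta},
\[
\inner{P_n\phi}\phi\le(VR^2+2R+1)\,49D^2R\,\calJ+4D\calJ
\le50VD^2R^3\calJ\le VR^4\calJ.
\]
Since $\phi$ was arbitrary, this is \eqref{e:main}.
\end{proof}

\section{Examples}
\label{s:examples}

\subsection{Periodic Problems}

Suppose that \eqref{e:nonexp} holds, that $A_{k+\tau}=A_k$, and that
$M_{k+\tau,k}=\rho I$ for all $k$, where $|\rho|\le1$ and $\tau\le T$. Then the
outputs in a later window are a rearrangement of those in the first, multiplied by
nonnegative powers of $\rho$. Assumption \ref{a1} holds with $L=1$ and
$b=\max\{1,\tau\max_k\|B_k\|^2\}$.

This covers a drifting object, at rest or in periodic motion, under any cyclic
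scanning schedule with a common period. No condition links $A_k$ to $\Sigma$, as
one does in Theorem \ref{t:JS}. In particular, severely ill-posed problems such as
limited angle tomography are allowed.

\subsection{Observable Semigroups}

Let $S_t=e^{t\calL}$ be a strongly continuous contraction semigroup, and let
$\calH$ be bounded. Suppose that for some $t_0$ and $c_0$,
\begin{equation}
\label{e:obs}
\|S_{t_0}u\|^2\le c_0\int_0^{t_0}\|\calH S_tu\|^2\,dt,\qquad u\in X.
\end{equation}
Suppose also that $F=(I-\calL)^{-s}$ is Hilbert--Schmidt for some integer $s\ge1$.
Take
\[
\Sigma=FF^*,\qquad h=t_0/\tau,\qquad M_k=S_h,\qquad A_k=\sqrt h\,\calH,
\]
and assume that $h^2\le\tau/T\le1$. We claim that Assumption \ref{a1} holds, with
$L$ and $b$ depending only on $c_0$, $t_0$, $\|\calH\|$ and $\gamma$.

Since $F$ commutes with $S_h$, \eqref{e:nonexp} holds. Since $\|F\|\le1$, we may
take $b=\max\{1,t_0\|\calH\|^2/\gamma^2\}$. For $u=\Sigma^{1/2}v$, put
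$\mathcal E(u)=\gamma^{-2}h\sum_{i=1}^\tau\|\calH S_{ih}u\|^2$, so that
\[
\tau\inner{\Lambda_kv}v=\mathcal E(u)+\frac\tau T\|v\|^2.
\]
Separating the observations made up to time $t_0$ from the later ones gives
\[
\mathcal E(S_{lh}u)\le\mathcal E(u)+b\|S_{t_0}u\|^2,\qquad l\ge0.
\]
By polar decomposition, $u=Fv'$ with $\|v'\|\le\|v\|$. Hence
$\|\calL u\|\le2\|v\|$. Comparing the integral in \eqref{e:obs} with its Riemann
sum, we get
\[
\|S_{t_0}u\|^2\le2c_0\gamma^2\mathcal E(u)+8c_0t_0\|\calH\|^2h^2\|v\|^2.
\]
As $h^2\le\tau/T$, the last three displays imply \eqref{e:growth}.

For $T\ge2$, multiplying $M_k$ by $\sqrt{1-T^{-1}}$ changes $\Lambda_k$ by a factor
of at most $4$. So the weakly damped model also satisfies Assumption \ref{a1}. It
has $V=1$ at all times when $C_0\le\Sigma$.

For example, consider $\partial_t^2v-\Delta v+v=0$ in the energy space of a closed
connected Riemannian manifold of dimension $d$, and take $s>d/2$. Let $\calH$
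restrict $\partial_tv$ to an open set that meets every geodesic of some fixed
length. Then \eqref{e:obs} holds for some $t_0$ and $c_0$ \cite{RT,BLR}.

\subsection{Waves with Arbitrary Sensors}

Let $\calL$ be skew-adjoint with compact resolvent. Denote its distinct eigenvalues
by $\mathrm i\omega_j$ and its spectral projections by $\Pi_j$, $j\ge1$. Let
$\Sigma$ commute with the flow, and put
$g_j=\min\{1,\inf_{l\ne j}|\omega_j-\omega_l|\}$. Suppose that
\begin{equation}
\label{e:smoothprior}
b_0=\gamma^{-2}\sum_j\frac{\|\calH\Sigma^{1/2}\Pi_j\|^2}{g_j}<\infty.
\end{equation}
For any such $\calL$ and any bounded $\calH$, this holds once the eigenvalues of
$\Sigma$ decay fast enough.

Let $h\le1$ and $2^{-1/2}\le\rho\le1$, and take $M_k=U=\rho e^{h\calL}$ and
$A_k=\sqrt h\,\calH$. Merge the eigenspaces with $|\omega_j|>1/h$ into $X_0$. The
remaining eigenvalues $\mu_j=\rho e^{\mathrm ih\omega_j}$ satisfy
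$|\mu_j-\mu_l|\ge h|\omega_j-\omega_l|/3$, so $\delta_j\ge hg_j/3$. Therefore
Assumption \ref{a2} holds with
\begin{equation}
\label{e:bwaves}
b=1+3b_0+Th\gamma^{-2}\|\calH\Sigma^{1/2}\Pi_0\|^2.
\end{equation}

\begin{proof}[Proof of Corollary \ref{c:waves}]
Since $2s>d$, $\Sigma$ is trace class. The frequencies are among the numbers
$\pm\sqrt k$, $k=1,2,\dots$. The gap at $\pm\sqrt k$ is at least $1/(3\sqrt k)$,
and $\Sigma=k^{-s}I$ on the corresponding eigenspace. Since $2s>3$,
\[
b_0\le6\gamma^{-2}\|\calH\|^2\sum_{k\ge1}k^{1/2-s}<\infty.
\]
The last term of \eqref{e:bwaves} is at most
$Th^{2s+1}\gamma^{-2}\|\calH\|^2\le\gamma^{-2}\|\calH\|^2$. Finally,
$\Cov(\ut_k)=\Sigma$ for all $k$, so Theorem \ref{t:main} applies with $V=1$.
\end{proof}

\subsection{A Counterexample}

We use a system that goes unobserved for a long time and is then observed in two
short bursts.

\begin{proof}[Proof of Theorem \ref{t:necessary}]
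Let $X=\R^d$ with standard basis $(\mathbf e_i)$, and let $Y=\R^{d-1}$, $\gamma=1$,
$N=d^2$ and $\phi=\mathbf e_1$. Define $(A_ku)(i)=u(i)-u(i+1)$ in the two cases
\[
i\text{ odd and }T-2N<k\le T-N,\qquad i\text{ even and }T-N<k\le T.
\]
In all other cases, set $(A_ku)(i)=0$. Then $\|B_k\|^2\le2$.

Before the first burst, $\mathcal V_k=\{0\}$. During it, $A_k^*A_k$ does not couple
coordinates $1$ and $2$ to the others. So these two coordinates of any element of
$\mathcal V_k$ are linear functions of the observations $y_l(1)$ from this burst.
During the second burst, every vector in the range of $A_k^*$ has first coordinate
zero. Hence the first coordinate of an element of $\mathcal V_T$ is still a linear
function of those observations.

Those observations, together with $\ut_T(1)-\ut_T(2)$, are independent of
$(\ut_T(1)+\ut_T(2))/2$. The latter has variance $1$. Therefore
$\inner{P\phi}\phi\ge1$.

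To bound the Kalman variance, write
\[
\mathbf e_1=\frac1d\sum_{i=1}^d\mathbf e_i
+\sum_{i=1}^{d-1}\Bigl(1-\frac id\Bigr)(\mathbf e_i-\mathbf e_{i+1}).
\]
Use the control $\xi_k(i)=(1-i/d)/N$ at the $N$ times when the $i$th difference is
observed, and zero otherwise. Then $\|\xi\|^2\le d/N=1/d$. During the bursts,
$\|z_k\|\le1+2\sqrt d\le3\sqrt d$. At earlier times, the dual trajectory equals
$d^{-1}\sum_i\mathbf e_i$, which has squared norm $1/d$. By Lemma \ref{l:duality},
\[
\inner{C_T\phi}\phi\le\frac1d+\frac{2N\cdot9d}T+\frac2d=\frac{21}d.\qedhere
\]
\end{proof}

\section{Discussion}
\label{s:disc}

The Kalman covariance tells the filter how long to remember each direction of the
state. Nested averaging offers all the time scales at once, and each direction is
corrected at the scale on which the data become informative about it. If the
operators $\Lambda_k$ were known and cheap to manipulate, one could try to build
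them into the gain instead. Theorem \ref{t:main} shows that scalar multiples of
$\Sigma$ are enough. The proofs use only second moments. For uncorrelated
non-Gaussian noises, the same comparison therefore holds with the best linear
filter.

The result has limits. The constant is large, we have not tried to optimize it, and
we report no numerical experiments. It grows with the signal-to-noise ratio $b$, so
the theorem concerns long memory at a fixed noise level, rather than the limit
$\gamma\to0$. The comparison is in mean square over the random signal, whereas
Theorem \ref{t:JS} concerns a fixed truth. Condition \eqref{e:nonexp} excludes
unstable models.

Two questions seem the most natural. The first is whether $\log T$ levels are
needed. Theorem \ref{t:single} rules out a single run, but gives no logarithmic
lower bound. The second is whether nested averaging can be combined with a small
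ensemble that tracks the unstable directions, as in \cite{CSW}. That would extend
the comparison to models that have both finitely many growing modes and infinitely
many randomly forced neutral ones.

\end{document}
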